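\documentclass[a4paper, 10pt]{amsart}

\usepackage{amssymb}
\usepackage{enumitem}
\usepackage{mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand{\abs}[1]{\left\lvert{#1}\right\rvert}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Let}{\coloneqq}
\newcommand{\eps}{\varepsilon}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title[A short proof of a corrected stability criterion]{A short proof of a corrected stability criterion for switched linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article concerns a criterion of Kundu and Chatterjee for global asymptotic stability of a switched linear system in terms of asymptotic densities of the switching signal. We give a short proof that evaluates these densities only at the switching instants. The criterion as printed in 2013 is false in general, as a scalar example shows, so we prove it with one coefficient corrected. The corrected theorem contains the printed one whenever the comparison constants between the Lyapunov-like functions are at least $1$, and whenever the transition frequencies converge. When the comparison constants are the smallest possible, we show that no smaller coefficient depending only on them and on the sequence of transitions gives a criterion valid in all dimensions.
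\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}

A \emph{switched linear system} follows one of finitely many linear differential equations at a time, in an order and for durations prescribed by a \emph{switching signal} \cite{Liberzon}. The problem of \emph{stability under constrained switching} asks which signals make such a system asymptotically stable.

The usual approach attaches a Lyapunov-like function $V_i$ to each equation \cite{Branicky}, and compares these functions at the switches through inequalities $V_\ell\le\mu_{k\ell}V_k$. It leads to the average dwell time condition of Hespanha and Morse \cite{HespanhaMorse}, which was extended to families with unstable members in \cite{Zhai}. Kundu and Chatterjee \cite[Theorem 3.1]{KC13} proposed a criterion that uses only the long-run behaviour of the signal: how often it switches, which transitions it makes, and how long each system is active, with time measured by an arbitrary class $\mathcal K_\infty$ function $h$. They allow any $\mu_{k\ell}>0$, and values below $1$ occur in their example. The simplest proof that we know is their later one \cite[Theorem 5 and Remark 6]{KC17}, which covers nonlinear systems, takes $h(t)=t$, and assumes $\mu_{k\ell}\ge1$. Both proofs expand a bound on $V_{\sigma(t)}(x(t))$ at a general time $t$, rearrange it, and pass to the limit; both then treat uniformity in the initial condition and Lyapunov stability by separate arguments.

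Against this background, the present article does the following:
\begin{itemize}[label=$\circ$, leftmargin=*]
\item We prove a corrected form of \cite[Theorem 3.1]{KC13} for every $h$ and all $\mu_{k\ell}>0$. The proof has two short steps and uses no auxiliary results. It needs no estimate of the time elapsed since the last switch, and one inequality gives both stability and uniform convergence.
\item We show that a correction is unavoidable, because the printed statement has a scalar counterexample. Our theorem yields the printed statement, unchanged, if for each admissible transition either $\mu_{k\ell}\ge1$ or the frequency of that transition converges.
\item We show that the correction gives nothing away, in the following sense. Fix a sequence of transitions and the smallest constants $\mu_{k\ell}$ for given quadratic functions $V_i$. Either our theorem yields the printed statement for these data, or that statement fails for some system with the same data.
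\end{itemize}

We fix notation in \S\ref{s:prelims}. The theorem is stated in \S\ref{s:mainres}, followed by remarks that compare it and its proof with earlier work. The counterexample occupies \S\ref{s:example}, and \S\ref{s:conclusion} concludes. The theorem is proved in Appendix \ref{ap1} and its sharpness in Appendix \ref{ap2}.

\section{Preliminaries}
\label{s:prelims}

The setting is that of \cite{KC13}. Let $\P=\{1,\ldots,N\}$, and take a family of systems
\begin{equation}
\label{e:family}
\dot x(t)=A_ix(t),\qquad i\in\P,
\end{equation}
with nonsingular matrices $A_i\in\R^{d\times d}$. The admissible transitions are the edges of a directed graph $(\P,E(\P))$ without loops. A \emph{switching signal} is a right-continuous map $\sigma:[0,+\infty[\:\to\P$ that has finitely many jumps on each bounded interval, each of them along an edge. It generates the switched system
\begin{equation}
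\label{e:swsys}
\dot x(t)=A_{\sigma(t)}x(t),\qquad x(0)=x_0,\qquad t\ge0.
\end{equation}
We put $\tau_0\Let0$, write $\tau_1<\tau_2<\cdots$ for the switching instants, and abbreviate $\sigma_n\Let\sigma(\tau_n)$ and $S_{n+1}\Let\tau_{n+1}-\tau_n$. If $\sigma$ switches infinitely often, then $\tau_n\to+\infty$.

\begin{definition}
\label{d:GAS}
For a given $\sigma$, the system \eqref{e:swsys} is \emph{globally asymptotically stable} (GAS) if it is Lyapunov stable and $x(t)\to0$ as $t\to+\infty$, uniformly for $x_0$ in bounded sets.
\end{definition}

\subsection{Properties of the family \eqref{e:family}}
Let $\P_{AS}$ and $\P_U$ index the asymptotically stable and the unstable systems; the others are marginally stable. The criterion is formulated in terms of given positive definite quadratic forms $V_i(\xi)=\langle P_i\xi,\xi\rangle$, called \emph{Lyapunov-like functions}, and given constants $\lambda_i\in\R$ and $\mu_{k\ell}>0$ such that, for all $\xi\in\R^d$,
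\begin{align}
\label{e:flow}
V_i(e^{tA_i}\xi)&\le e^{-\lambda_it}\,V_i(\xi)&&\text{for } i\in\P,\ t\ge0,\\
\label{e:jump}
V_\ell(\xi)&\le\mu_{k\ell}\,V_k(\xi)&&\text{for }(k,\ell)\in E(\P).
\end{align}
Here $\lambda_i>0$ for $i\in\P_{AS}$, $\lambda_i<0$ for $i\in\P_U$, and $\lambda_i=0$ otherwise.

\subsection{Properties of switching signals}
Fix $h$ of class $\mathcal K_\infty$, that is, an increasing homeomorphism of $[0,+\infty[$. Let $N^\sigma_t$ count the switches on $]0,t]$, and let $N_{k\ell}(t)$ count those from $k$ to $\ell$. Let $T_j(t)$ be the sum of the holding times $S_{i+1}$ with $\sigma_i=j$ and $\tau_{i+1}\le t$. For $t\ge\tau_1$, the \emph{$h$-frequency of switching}, the \emph{transition frequencies} and the \emph{$h$-fractions of activation} are
\[
\nu_h(t)\Let\frac{N^\sigma_t}{h(t)},\qquad
\rho_{k\ell}(t)\Let\frac{N_{k\ell}(t)}{N^\sigma_t},\qquad
\eta_h(j,t)\Let\frac{T_j(t)}{h(t)}.
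\]
We also use the \emph{mean cost of a switch}, which appears in \cite[Appendix B]{KC13}:
\[
f(t)\Let\sum_{(k,\ell)\in E(\P)}\rho_{k\ell}(t)\ln\mu_{k\ell}.
\]
A hat denotes the upper limit as $t\to+\infty$ and a check the lower limit, as in $\hat\nu_h$, $\hat\rho_{k\ell}$, $\check\eta_h(j)$ and $\hat f$. The number $\hat f$ is finite, and depends only on the constants $\mu_{k\ell}$ and the walk $(\sigma_n)_{n\ge0}$. The limits of $\nu_h$ and $\eta_h$ may be infinite. An inequality involving them is understood to require that both sides be defined, so that neither $0\cdot\infty$ nor $\infty-\infty$ occurs.

\section{Main result}
\label{s:mainres}

The assertion of \cite[Theorem 3.1]{KC13} is that \eqref{e:swsys} is GAS if $\check\nu_h>0$ and
\begin{equation}
\label{e:cond}
\hat\nu_h\,M<\sum_{j\in\P_{AS}}\abs{\lambda_j}\check\eta_h(j)-\sum_{j\in\P_U}\abs{\lambda_j}\hat\eta_h(j)
\end{equation}
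holds with $M$ equal to
\[
M_0\Let\sum_{(k,\ell)\in E(\P)}\hat\rho_{k\ell}\ln\mu_{k\ell}.
\]
We prove the following.

\begin{theorem}
\label{t:main}
Let the family \eqref{e:family} and the constants $\lambda_i$, $\mu_{k\ell}$ be as in \S\ref{s:prelims}. Suppose that $\sigma$ switches infinitely often, as it does when $\check\nu_h>0$. If \eqref{e:cond} holds for some real number $M\ge\hat f$, then \eqref{e:swsys} is GAS.

In particular, one may take $M=M_0$ provided that, for each $(k,\ell)\in E(\P)$, either $\mu_{k\ell}\ge1$ or $\rho_{k\ell}(t)$ converges.
\end{theorem}

The proof is in Appendix \ref{ap1}. The next result, proved in Appendix \ref{ap2} and not needed for the theorem, shows that the requirement $M\ge\hat f$ is sharp.

\begin{prop}
\label{p:sharp}
Fix positive definite quadratic forms $V_i$, the smallest constants $\mu_{k\ell}$ satisfying \eqref{e:jump}, an infinite walk $(\sigma_n)_{n\ge0}$ on $(\P,E(\P))$, and a real number $M<\hat f$. Then there exist
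\begin{itemize}[label=$\circ$, leftmargin=*]
\item a family \eqref{e:family}, possibly in another dimension, with constants $\lambda_i$ and Lyapunov-like functions whose smallest constants in \eqref{e:jump} are the same $\mu_{k\ell}$, and
\item a function $h$ of class $\mathcal K_\infty$ and a switching signal that follows the given walk,
\end{itemize}
such that $\check\nu_h=\hat\nu_h=1$ and \eqref{e:cond} holds, but \eqref{e:swsys} has an unbounded solution.
\end{prop}

\begin{remark}
Theorem \ref{t:main} gives the printed statement whenever $M_0\ge\hat f$. The proof in \cite[Appendix B]{KC13} asserts this inequality for every signal, by moving an upper limit past the factors $\ln\mu_{k\ell}$. That step is invalid for negative factors, and \S\ref{s:example} shows that the conclusion can then fail. A choice that is always valid, and is still computed edge by edge, is
\[
M=\sum_{\mu_{k\ell}\ge1}\hat\rho_{k\ell}\ln\mu_{k\ell}+\sum_{\mu_{k\ell}<1}\check\rho_{k\ell}\ln\mu_{k\ell}.
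\]
The error does not affect the example in \cite[\S4]{KC13}, whose transition frequencies converge, or the restatement in \cite[Theorem 4]{KC17}, which assumes $\mu_{k\ell}\ge1$.
\end{remark}

\begin{remark}
The proof in \cite{KC13} discards the unfinished holding interval on the ground that $\check\nu_h>0$ forces $t-\tau_{N^\sigma_t}=o(h(t))$. This implication is false as well. Take $h(t)=t$ and switch at the integers in $\bigcup_{q\ge0}[4^q,2\cdot4^q]$; then $\check\nu_h\ge\frac14$, while $(t-\tau_{N^\sigma_t})/t\to\frac12$ as $t\uparrow4^{q+1}$. Our proof does not need such an estimate. The bound on the state is monotone on each holding interval, so its values at the two ends control it, however long the interval is.
\end{remark}

\begin{remark}
Our $T_j(t)$ counts completed holding intervals, as in the proof in \cite{KC13}. One may also count the elapsed part of the current interval, as in \cite{KC17}. The two conventions agree at the switching instants, and our proof uses no other values, so Theorem \ref{t:main} holds under either. That the hypothesis $\check\nu_h>0$ can be dropped in the setting of \cite{KC17} was observed in \cite[Remark 3]{KC17}.
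\end{remark}

\begin{remark}
Our proof shares with \cite{KC13,KC17} the exponent $\psi$ and the termwise passage to upper limits. Their expansion of a product, and its rearrangement by edges and by systems, are replaced by a one-step identity for $\psi$. Their separate arguments for uniformity and for Lyapunov stability, the latter through a Lipschitz growth estimate, are replaced by the single inequality \eqref{e:bound}, as is the remainder estimate of \cite{KC13}.

The tools themselves are old. Weighting $V_{\sigma(t)}(x(t))$ by an exponential is the device of the average dwell time theorem \cite{HespanhaMorse}, \cite[Theorem 3.2]{Liberzon}. An envelope through values at the switching instants appears, on a bounded time interval, in the proof of \cite[Theorem 5]{KC17}. The inequality $\hat f\ge0$ is an instance of the standard fact that edge weights which dominate the differences of a potential have sums bounded below along walks.
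\end{remark}

\section{Numerical example}
\label{s:example}

The following data satisfy all the hypotheses of \cite[Theorem 3.1]{KC13}, but not its conclusion.

\subsection{The systems}
Let $d=1$, $\P=\{1,2,3\}$ and $E(\P)=\{(1,2),(2,1),(2,3),(3,1)\}$, with
\[
A_1=-\tfrac12,\quad A_2=A_3=1,\qquad
(P_1,\lambda_1)=(e^{-6},1),\quad (P_2,\lambda_2)=(P_3,\lambda_3)=(1,-2).
\]
These pairs are the ones produced by the construction in \cite[Appendix A]{KC13} with $Q_1=e^{-6}$. The smallest constants in \eqref{e:jump} are given by
\[
\ln\mu_{12}=6,\qquad \ln\mu_{21}=\ln\mu_{31}=-6,\qquad \ln\mu_{23}=0.
\]

\subsection{The switching signal}
Let $h(t)=t$ and $\tau_n=n$. On $[0,6[$, and on $[q!,(q+1)![$ for odd $q\ge3$, the signal repeats the short cycle $1,2$. On $[q!,(q+1)![$ for even $q\ge4$ it repeats the long cycle $1,2,3$. The length of each interval is divisible by $6$, so each holds a whole number of cycles.

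Let $p(t)$ be the fraction of $[0,t]$ spent on short cycles. Its upper limit is $1$ and its lower limit is $0$. Up to errors $O(1/t)$,
\begin{gather*}
\rho_{12}(t)=\eta_h(1,t)=\eta_h(2,t)=\frac{p(t)}2+\frac{1-p(t)}3,\\
\rho_{21}(t)=\frac{p(t)}2,\qquad
\rho_{23}(t)=\rho_{31}(t)=\eta_h(3,t)=\frac{1-p(t)}3.
\end{gather*}
Hence
\begin{itemize}[label=$\circ$, leftmargin=*]
\item $\check\nu_h=\hat\nu_h=1$,
\item $\hat\rho_{12}=\hat\rho_{21}=\frac12$ and $\hat\rho_{23}=\hat\rho_{31}=\frac13$, and
\item $\check\eta_h(1)=\frac13$, $\hat\eta_h(2)=\frac12$ and $\hat\eta_h(3)=\frac13$.
\end{itemize}

\subsection{The verification}
With $M=M_0$, the left side of \eqref{e:cond} is $3-3-2=-2$ and the right side is $\frac13-1-\frac23=-\frac43$, so \eqref{e:cond} holds. Yet every short cycle multiplies the state by $e^{1/2}$ and every long cycle by $e^{3/2}$, so all nonzero solutions are unbounded. Theorem \ref{t:main} does not apply with this $M$: the numbers $\ln\mu_{k\ell}$ sum to zero around each cycle, so $\hat f=0>M_0$.

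\section{Concluding remarks}
\label{s:conclusion}

For signals that switch infinitely often, the criterion of \cite{KC13} holds with any coefficient $M\ge\hat f$, and it follows from the behaviour of one scalar sequence. Proposition \ref{p:sharp} lets the dimension, the matrices and $h$ vary. For a fixed family of systems the criterion remains only a sufficient condition, and it gives no rate of convergence that is uniform over signals.

\appendix
\section{}
\label{ap1}

\begin{proof}[Proof of Theorem \ref{t:main}]
Choose $c\ge1$ with $c^{-1}\norm{\xi}^2\le V_i(\xi)\le c\norm{\xi}^2$ for all $i$ and $\xi$, and put
\[
\psi_n\Let\sum_{(k,\ell)\in E(\P)}N_{k\ell}(\tau_n)\ln\mu_{k\ell}-\sum_{j\in\P}\lambda_jT_j(\tau_n),\qquad\text{so that }\psi_0=0.
\]

\noindent\textsf{Step 1: $\psi_n\to-\infty$.}
Applying \eqref{e:jump} to a fixed $\xi\ne0$ along the first $n$ transitions gives $e^{nf(\tau_n)}\ge V_{\sigma_n}(\xi)/V_{\sigma_0}(\xi)\ge c^{-2}$. Hence $M\ge\hat f\ge0$, and \eqref{e:cond} forces $\hat\nu_h$ and the $\hat\eta_h(j)$, $j\in\P_U$, to be finite. For each $\eps>0$ we then have $\nu_h(t)f(t)\le(\hat\nu_h+\eps)(M+\eps)$ for large $t$. Taking upper limits term by term,
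\begin{align*}
\limsup_{n\to+\infty}\frac{\psi_n}{h(\tau_n)}
&=\limsup_{n\to+\infty}\Bigl(\nu_h(\tau_n)f(\tau_n)-\sum_{j\in\P}\lambda_j\eta_h(j,\tau_n)\Bigr)\\
&\le\hat\nu_hM-\sum_{j\in\P_{AS}}\abs{\lambda_j}\check\eta_h(j)+\sum_{j\in\P_U}\abs{\lambda_j}\hat\eta_h(j)<0.
\end{align*}
Since $h(\tau_n)\to+\infty$, it follows that $\psi_n\to-\infty$.

\smallskip
\noindent\textsf{Step 2: $\psi_n$ controls the state.}
Passing from $\tau_n$ to $\tau_{n+1}$ adds one transition and one holding time, so $\psi_{n+1}-\psi_n=\ln\mu_{\sigma_n\sigma_{n+1}}-\lambda_{\sigma_n}S_{n+1}$. By \eqref{e:flow} and \eqref{e:jump}, the sequence $e^{-\psi_n}V_{\sigma_n}(x(\tau_n))$ is therefore nonincreasing. For $t\in[\tau_n,\tau_{n+1}]$, this and \eqref{e:flow} give
\begin{equation}
\label{e:bound}
\norm{x(t)}^2\le c^2\norm{x_0}^2e^{\psi_n-\lambda_{\sigma_n}(t-\tau_n)}
\le c^2\norm{x_0}^2\max\Bigl\{e^{\psi_n},\frac{e^{\psi_{n+1}}}{\mu_{\sigma_n\sigma_{n+1}}}\Bigr\},
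\end{equation}
because the exponent is affine in $t$ and so is largest at an endpoint. The maximum in \eqref{e:bound} does not depend on $x_0$. By Step 1 and the finiteness of $E(\P)$ it tends to $0$, and in particular it is bounded. Boundedness gives Lyapunov stability, and convergence gives $x(t)\to0$ uniformly for $x_0$ in bounded sets. Thus \eqref{e:swsys} is GAS.

\smallskip
For the last assertion, if $\mu_{k\ell}\ge1$ or $\rho_{k\ell}(t)$ converges, then the upper limit of $\rho_{k\ell}(t)\ln\mu_{k\ell}$ is $\hat\rho_{k\ell}\ln\mu_{k\ell}$. Summing over the edges gives $\hat f\le M_0$.
\end{proof}

\section{}
\label{ap2}

\begin{proof}[Proof of Proposition \ref{p:sharp}]
We construct a solution along which \eqref{e:flow} and \eqref{e:jump} are equalities.

\smallskip
\noindent\textsf{Step 1: the systems.}
List the edges as $g_0,\ldots,g_{m-1}$, repeating one if necessary so that $m$ is odd. For $g_r=(k,\ell)$, the minimality of $\mu_{k\ell}$ and the compactness of the unit sphere provide $\xi_r\ne0$ with $V_\ell(\xi_r)=\mu_{k\ell}V_k(\xi_r)$. Let $u_0,\ldots,u_{m-1}$ be the standard basis of $\R^m$, with indices read modulo $m$. Define diagonal matrices $D_i$ and quadratic forms $W_i$ by
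\[
D_iu_r\Let V_i(\xi_r)^{1/2}u_r,\qquad W_i(y)\Let\norm{D_iy}^2.
\]
Then $W_\ell\le\mu_{k\ell}W_k$, with equality on the axis $\R u_r$ if $g_r=(k,\ell)$. So the $\mu_{k\ell}$ are also the smallest constants for the $W_i$.

The cyclic shift $u_r\mapsto u_{r+1}$ is orthogonal, and has determinant $1$ because $m$ is odd. It therefore equals $e^K$ for a real skew-symmetric matrix $K$. For a number $\lambda\ne0$ chosen below, put
\[
A_i\Let D_i^{-1}KD_i-\tfrac\lambda2I,\qquad\lambda_i\Let\lambda.
\]
All eigenvalues of $A_i$ have real part $-\lambda/2$. Thus $A_i$ is nonsingular, asymptotically stable if $\lambda>0$, and unstable if $\lambda<0$. Moreover $W_i(e^{tA_i}y)=e^{-\lambda t}W_i(y)$, and $e^{A_i}$ maps $\R u_r$ onto $\R u_{r+1}$ for every $i$ and $r$.

\smallskip
\noindent\textsf{Step 2: the signal.}
For $n\ge1$ let $f_n\Let\frac1n\sum_{i=0}^{n-1}\ln\mu_{\sigma_i\sigma_{i+1}}$, and pick $r_n\in\{0,\ldots,m-1\}$ with $g_{r_n}=(\sigma_{n-1},\sigma_n)$. Since $\hat f=\limsup_nf_n$ and $\P$ is finite, there are $j\in\P$ and an infinite set $J$ of positive integers such that $\sigma_n=j$ on $J$ and $f_n\to\hat f$ along $J$. Let $a_n$ be the least element of $J$ that is at least $n$. For an integer $L\ge0$ chosen below, let the signal follow the given walk with switching instants
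\[
\tau_n\Let m(n+La_n)+r_n,\qquad n\ge1.
\]
These are strictly increasing integers. Let $h$ be the piecewise affine function with $h(\tau_n)=n$ for all $n\ge0$; then $\nu_h(t)\to1$.

Take $x_0=u_0$. Since $\tau_n\equiv r_n$ modulo $m$, we have $x(\tau_n)\in\R u_{r_n}$, so equality holds in the comparison at every switch. Consequently
\[
W_{\sigma_n}(x(\tau_n))=e^{nf_n-\lambda\tau_n}\,W_{\sigma_0}(x_0).
\]
Along $J$ we have $\tau_n/n\to m(1+L)$, so this solution is unbounded if
\begin{equation}
\label{e:grow}
\lambda m(1+L)<\hat f.
\end{equation}

\smallskip
\noindent\textsf{Step 3: the parameters.}
As at the start of Step 1 in Appendix \ref{ap1}, \eqref{e:jump} implies $\hat f\ge0$.

Suppose that $\hat f>0$. Choose $\theta$ with $\max\{M,0\}<\theta<\hat f$, then $L\ge1$ with $\theta(1+1/L)<\hat f$, and put $\lambda\Let\theta/(mL)$. Then \eqref{e:grow} holds and $\P_{AS}=\P$. For $i\ge1$ we have $S_{i+1}\ge mL(a_{i+1}-a_i)$, and $a_{i+1}=a_i$ unless $i\in J$. Hence $T_j(\tau_n)\ge mL(a_n-a_1)\ge mL(n-a_1)$, which gives $\check\eta_h(j)\ge mL$. The right side of \eqref{e:cond} is thus at least $\theta>M$.

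Suppose that $\hat f=0$, so that $M<0$. Put $L\Let0$ and $\lambda\Let M/(2mN)<0$. Then \eqref{e:grow} holds and $\P_U=\P$. Since $\tau_n/n\to m$, we have $\hat\eta_h(i)\le m$ for every $i\in\P$. The right side of \eqref{e:cond} is thus at least $-mN\abs{\lambda}=M/2>M$.

In both cases \eqref{e:cond} holds and the solution is unbounded.
\end{proof}

\end{document}
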